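# The dwell time required by uncalibrated cameras in aerial control of a ground formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how slowly aerial cameras must exchange ground robots in the scale-free formation controller of Aranda, Mezouar, López-Nicolás and Sagüés. We consider $n$ unicycles whose desired positions are equally spaced on a line or a circular arc, the regular polygon included. Each camera controls four to six consecutive robots, and the image scales differ by a factor of at most $1+\epsilon\le2$. A dwell time $O(\epsilon^2n^4+n^2/k)$ guarantees exponential convergence if the normalized turning gain $k$ exceeds an absolute constant. Conversely, once $\epsilon$ exceeds a constant times $n^{-2}$, a dwell time $\Omega(\epsilon^2n^4)$ is necessary for every $k$. The counterexample alternates between two topologies with constant camera scales, and the formation buckles like a compressed beam. For holonomic robots, the threshold $n^{-2}$ is also of the optimal order.

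## I. Introduction

A formation controller that needs no calibration is attractive for large teams. In the method of Aranda et al. [1], several aerial cameras each fit a similarity to the image of a subset of the robots, and send those robots their motion goals. Neither the heights nor the focal lengths of the cameras are known. We ask what this freedom costs when the subsets change over time.

**Properties of the controller:** For a fixed topology, the unknown image scales act as positive gains and do not affect stability [1, Remark 1]. For switching topologies, [1, Proposition 1] states that some finite average dwell time ensures convergence. It gives no value for this time, and does not say whether one is needed at all.

**Related literature on mismatch and switching:** The holonomic version of the controller is a complex-Laplacian law [2], as is the later design based on triads [3]. Fathian et al. show that symmetric laws of this type tolerate any positive rescaling of the inputs on a fixed graph [4, Theorem 2]. They also give sufficient conditions for convergence under arbitrary switching [5]. Our example shows that these two kinds of robustness cannot in general be combined, even for rescalings very close to one.

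Inconsistent measurements are known to distort a formation and make it drift [6], [7]; a general theory appears in [8]. In our setting, the desired shapes remain exact equilibria, and it is their stability that is lost. Stability margins that shrink with the team size are studied for fixed graphs in [9], [10].

Multiple Lyapunov functions give sufficient dwell times [11], [12]. For holonomic robots in our setting, [11] applied to the cost functions of [1] gives $O(n^4)$, with no improvement for small $\epsilon$. We know of no earlier necessary dwell time for this controller.

**Statement of contributions:** For the templates and topologies described in the abstract, we prove the following.

- The critical dwell time has order $\epsilon^2n^4$ when $k\ge k_0$ and $\max\{Cn^{-2},(n\sqrt k)^{-1}\}\le\epsilon\le1$, where $C$ and $k_0$ are absolute constants. The lower bound holds for every $k$ and all $\epsilon\in[Cn^{-2},1]$.
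- A mismatch $O(n^{-2})$ can already destabilize the team. Holonomic robots converge under arbitrary switching if $\epsilon\le n^{-2}/8$.
- The term $\epsilon^2n^4$ comes from the step of [1] that reconciles the camera scales. Without that step, a dwell time $O(n^2/k)$ suffices, provided $k\ge k_0$ and the scales are constant between switches.

The lower bound uses a two-scale expansion, as in periodic homogenization [13]. Its mechanism is akin to the ratchet effect [14], in which periodic modulation produces a net drift. Here the modulation produces a net compression.

## II. System model and assumptions

The letters $c,C$ denote positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute too. We write $\iota=\sqrt{-1}$. On $\mathbb C^n$ we use $\langle u,v\rangle=\frac1n\sum_i\bar u_iv_i$ and its norm $\|\cdot\|$. Products of sequences are taken entrywise.

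**Task:** Robots $i=0,\dots,n-1$, with $n\ge4$, have positions $z\in\mathbb C^n$. The template $\zeta\in\mathbb C^n$ has distinct entries. The shape error $N$ is the distance from $z$ to $\mathcal F=\operatorname{span}\{\mathbf 1,\zeta\}$, the set of copies of the template of any size, zero included.

**Topology:** A topology $p$ assigns a set $S_j$ of robots to each camera $j$. The admissible set $\mathcal P$ of [1] requires that the sets cover the team, that no robot lie in three sets, that two sets share either two robots or none, and that the overlap graph be a tree.

Let $P_j$ be the orthogonal projector onto the vectors supported on $S_j$ and orthogonal to $\mathcal F$. Then $P_jz$ is the residual of the least-squares similarity of camera $j$. The matrix $L_p=\sum_jP_j$ has kernel $\mathcal F$, and $0\preceq L_p\preceq2I$.

**Perception:** Camera $j$ has a measurable image scale $r_j(t)\in[1,1+\epsilon]$, with $0\le\epsilon\le1$. Let $d_i$ be the mean scale of the cameras controlling robot $i$, and let $D=\operatorname{diag}(d_i)$. After the scale adjustment of [1, Section IV], the motion vectors are $-DL_pz$.

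**Control:** We choose the time unit so that the linear velocity gain is one. The law of [1] gives robot $i$ the velocity and turning rate
$$\dot z_i=-d_ie^{\iota\theta_i}g_i,\qquad \omega_i=-k\theta_i,\qquad g=L_{p(t)}z. \tag{1}$$
Here $\theta_i\in[-\pi/2,\pi/2]$ is the heading minus $\arg g_i$, modulo $\pi$. By convention, $\theta_i=0$ if $g_i=0$, and $\dot z_i=0$ if $|\theta_i|=\pi/2$. Solutions are absolutely continuous on $[0,\infty)$ and satisfy (1) almost everywhere. We write $k=\infty$ for the holonomic system $\dot z=-Dg$.

**Arc templates:** These are the row $\zeta_i=i$, for which we set $\alpha=0$, and the arcs $\zeta_i=e^{2\iota\alpha i}$ with $0<\alpha\le\pi/n$. The value $\alpha=\pi/n$ gives the regular polygon.

**Chain topologies:** Cut the interior sites $1,\dots,n-2$ into consecutive *blocks* of length 2, 3 or 4. Each camera controls one block and one further robot on each side. These topologies belong to $\mathcal P$.

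**Critical dwell time:** For an arc template, $\tau^*$ is the infimum of the $\tau>0$ for which $N$ decays exponentially along all solutions, for all scale histories and all switching among chain topologies with switches at least $\tau$ apart.

## III. Reduction to a real linear system

Write $(\Delta y)_i=y_{i-1}-2y_i+y_{i+1}$ and $\kappa=2-2\cos\alpha\le\pi^2/n^2$. Let $\Lambda y$ be the restriction of $(\Delta+\kappa)y$ to the interior sites, and let $\Theta=\operatorname{diag}(\iota e^{\iota\alpha i})$.

**Lemma 1.** *For an arc template and a chain topology,*
$$\Theta^*L_p\Theta=\Lambda^TK_p\Lambda,\qquad \tfrac1{16}I\preceq K_p\preceq CI,$$
*where $K_p$ is real and block diagonal. We have $K_p=K_p^0+O(n^{-2})$, where the blocks of $(K_p^0)^{-1}$ are Toeplitz with diagonals $1,-4,6,-4,1$. The eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $L_p$ satisfy $\lambda_3\ge n^{-4}/16$, and $\lambda_j\ge c(j/n)^4$ for $j\ge3$.*

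*Proof.* The space $\Theta^*\mathcal F$ is spanned by the sequences $e^{\pm\iota\alpha i}$, or by $1$ and $i$ if $\alpha=0$. Let $\Lambda_j$ consist of the rows of $\Lambda$ in block $j$. On $S_j$, the kernel of $\Lambda_j$ is the restriction of this space. Hence
$$\Theta^*P_j\Theta=\Lambda_j^T(\Lambda_j\Lambda_j^T)^{-1}\Lambda_j.$$
Each $\Lambda_j$ has at most four rows, norm at most 4 and full row rank, and it depends smoothly on $\kappa$. This gives the claims on $K_p$.

Suppose $y$ vanishes at the first two sites of an interval of $s$ sites. Solve the recurrence defining $\Lambda y$, using $|\sin q\alpha/\sin\alpha|\le q$. This gives $|y_i|\le s\sum|\Lambda y|$, and so $\sum y^2\le s^4\sum(\Lambda y)^2$ on that interval. Cutting the sites into $q$ intervals and applying the min-max principle yields $\lambda_{2q+1}\ge\lceil n/q\rceil^{-4}/16$. ∎

**Property 1.** *Let $y$ be a real solution of*
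$$\dot y=-D\Lambda^TK_{p(t)}\Lambda y. \tag{2}$$
*Then $z=\zeta+\Theta y$, with constant headings $\arg\Theta_{ii}$, solves (1) for every $k$.*

*Proof.* Each $g_i$ is a real multiple of $\Theta_{ii}$, so $\theta_i=0$. The matrices $D$ and $\Theta$ commute. ∎

## IV. Stability analysis

The first two results hold for any template. They also allow $L_p$ in (1) to be any Hermitian matrix with $0\preceq L_p\preceq4I$. Put $U=\|L_p^{1/2}z\|$ and $f=\dot z+L_pz$.

**Lemma 2.** *There is an absolute constant $k_0$ such that, if $k_0\le k\le\infty$ and $L=L_p$ is constant on $[0,t)$, then $U$ is nonincreasing there and*
$$\int_0^t\|f\|\le C\left(\epsilon\sqrt t+1/k\right)U(0).$$

*Proof.* Let $\eta=\|(g_i\theta_i)_i\|$, with $\eta=0$ if $k=\infty$. We have
$$\eta\le\pi U,\qquad\|\dot z+Dg\|\le2\eta,\qquad\dot\eta\le-k\eta+2\|\dot g\|, \tag{3}$$
the last for finite $k$. To see the last bound, note that $|g_i\theta_i|$ is locally Lipschitz in $g_i$ and the heading. Almost everywhere on $\{g_i\ne0\}$, its derivative is at most
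$$-k|g_i\theta_i|+\tfrac\pi2\left|\tfrac{d}{dt}|g_i|\right|+|g_i|\left|\tfrac d{dt}\arg g_i\right|\le-k|g_i\theta_i|+2|\dot g_i|.$$
Almost everywhere on $\{g_i=0\}$, the derivative is zero.

Next,
$$\tfrac d{dt}U^2=-\tfrac2n\textstyle\sum_id_i|g_i|^2\cos\theta_i\le\min\{0,\ \eta^2-2\|g\|^2\}.$$
Since $\|\dot g\|\le8\|g\|$, (3) gives $\frac d{dt}\eta^2\le-k\eta^2+256\|g\|^2/k$. For $k\ge16$, the derivative of $U^2+\eta^2/k$ is therefore at most $-\|g\|^2$. Hence $\int_0^t\|g\|^2\le2U(0)^2$, and
$$\int_0^t\|f\|\le\epsilon\sqrt{2t}\,U(0)+2\int_0^t\eta. \tag{4}$$

Variation of constants gives
$$\dot g(t)=-L^{3/2}e^{-tL}L^{1/2}z(0)+Lf(t)-\int_0^tL^2e^{-(t-s)L}f(s)\,ds.$$
For $q\in\{3/2,2\}$, we have $\|L^qe^{-sL}\|\le C\min\{1,s^{-q}\}$, which is integrable. Thus $\int\|\dot g\|\le C(U(0)+\int\|f\|)$. By (3), $k\int\eta$ obeys a bound of the same form. We insert it in (4) and absorb the term $(C/k)\int\|f\|$ by taking $k_0$ large. ∎

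**Theorem 1.** *Suppose all $L_p$ have kernel $\mathcal F$ and positive eigenvalues at least $\lambda$, and that $L_p\preceq\mu L_{p'}$ for all $p,p'$. Let $k_0\le k\le\infty$ and $\tau>0$. Suppose each interval $(t,t+\tau]$ contains at most $q$ switches. Then $N$ decays exponentially if*
$$\tau\ge C_{\mu,q}\left(\frac{\epsilon^2}{\lambda}+\frac1{k\sqrt\lambda}\right),$$
*where $C_{\mu,q}$ depends only on $\mu$ and $q$.*

*Proof.* We have $\sqrt\lambda N\le U\le2N$ and $N\dot N\le-U^2+N\|f\|$. Therefore
$$\dot N\le-\sqrt\lambda\,U+\|f\|. \tag{5}$$
Let $N_\nu,U_\nu$ be the values just after time $\nu\tau$, and let $\Gamma=\mu^{q/2}$. A switch multiplies $U$ by at most $\sqrt\mu$. So $U_{\nu+1}/\Gamma\le U\le\Gamma U_\nu$ between times $\nu\tau$ and $(\nu+1)\tau$.

Integrate (5), applying Lemma 2 on at most $q+1$ subintervals. This gives $N_{\nu+1}+2a_1U_{\nu+1}\le N_\nu+a_2U_\nu$, where
$$a_1=\frac{\sqrt\lambda\,\tau}{2\Gamma},\qquad a_2=C(q+1)\Gamma\left(\epsilon\sqrt\tau+1/k\right).$$
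For a suitable $C_{\mu,q}$, the hypothesis gives $a_2\le a_1$. Then $W_\nu=N_\nu+a_1U_\nu$ satisfies $W_{\nu+1}+a_1U_{\nu+1}\le W_\nu$. Since $W_\nu\le(\lambda^{-1/2}+a_1)U_\nu$, it decays geometrically. ∎

An average dwell time $\tau$ with chatter bound $N_0$, in the sense of [11], is covered by taking $q=N_0+1$.

**Corollary 1.** *For arc templates and $k_0\le k\le\infty$, we have $\tau^*\le C(\epsilon^2n^4+n^2/k)$. If $k=\infty$ and $\epsilon\le n^{-2}/8$, then $N$ decays exponentially under arbitrary switching among chain topologies.*

*Proof.* Lemma 1 allows $\mu=C$ and $\lambda=n^{-4}/16$. If $k=\infty$, then $\|f\|\le\sqrt2\epsilon U$, and (5) gives the second claim. ∎

**Corollary 2.** *Suppose each robot simply adds the image vectors it receives, with no scale adjustment. Let the scales lie in $[1,2]$ and be constant between switches. For arc templates, chain topologies and $k\ge k_0$, a dwell time $Cn^2/k$ suffices.*

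*Proof.* This controller is (1) with $D=I$ and with $\sum_jr_jP_j$ in place of $L_p$. That matrix lies between $L_p$ and $2L_p$. Apply Theorem 1 with $\epsilon=0$. ∎

## V. Construction of the switching scheme

Fix an arc template and an integer $\ell\ge1$. Set
$$\delta=\ell/n,\qquad\tau=4^5\ell^4.$$
We assume that $\delta$ is below a small absolute constant, so in particular $n$ is large.

**Topologies:** A *cell* has $8\ell$ consecutive sites and $3\ell$ cameras, which take the blocks in order.

- In topology $\mathsf A$, the cell has $2\ell$ blocks of length 2, followed by $\ell$ blocks of length 4.
- In topology $\mathsf B$, it has $\ell$ blocks of length 4, followed by $2\ell$ blocks of length 2.

We place $\lfloor(n-4)/(8\ell)\rfloor$ cells, starting at site 1. Between 2 and $8\ell+1$ interior sites remain, and we call them the *tail*. It is cut into blocks of length 2 or 3, in the same way for both topologies. The system starts in $\mathsf A$ and changes topology after each *phase* of length $\tau$.

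**Scales:** Cameras $\ell+1,\dots,2\ell$ of each cell have constant scale $1+\epsilon$, with $\epsilon$ chosen in (11) below. All other cameras have scale 1.

Thus $D=I+\epsilon E_p$ with $E_p$ diagonal. On the cells, its diagonal agrees with an $8\ell$-periodic sequence $e_p$. In the first cell, $e_{\mathsf A}$ equals $1/2$ at $2\ell,2\ell+1,4\ell,4\ell+1$, equals 1 for $2\ell+2\le i\le4\ell-1$, and vanishes elsewhere. The reflection $i\mapsto1-i$ exchanges the periodic patterns $\mathsf A$ and $\mathsf B$.

### A. Response of one cell

We first find how a cell moves when the formation has unit mean curvature. For an $8\ell$-periodic sequence $f$, let $\operatorname{av}(f)$ be its mean and $|f|_\circ$ its root mean square. A bar denotes the time average over $[0,2\tau]$, and $\nabla$ is the forward difference. On periodic sequences of zero mean, consider
$$\dot\chi=-\Delta M,\qquad M=K^0_{p(t)}(\mathbf 1+\Delta\chi). \tag{6}$$

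**Lemma 3.** *Equation (6) has a solution of period $2\tau$ with*
$$\ell^{-2}|\chi|_\circ+\ell^{-1}|\nabla\chi|_\circ+|\Delta\chi|_\circ+|M|_\circ\le C,\qquad\overline{|\dot\chi|_\circ}\le C\ell^{-2}.$$
*Moreover,*
$$a:=\overline{\operatorname{av}(M)}\in[\tfrac1{16},C],\qquad\beta:=-\int_0^{2\tau}\operatorname{av}(e_p\dot\chi)\,dt\in[\ell^2/4,\ \ell^2].$$

*Proof.* The sequence $(K_p^0)^{-1}\mathbf 1$ equals $(2,2)$ on short blocks and $(3,-1,-1,3)$ on long ones, so its mean is $3/2$. The equilibrium $\chi_p$ of phase $p$ is therefore given by
$$\mathbf 1+\Delta\chi_p=\tfrac23(K_p^0)^{-1}\mathbf 1.$$
It satisfies $|\Delta\chi_p|_\circ\le C$ and $|\chi_p|_\circ\le C\ell^2$.

The difference $h=\chi_{\mathsf A}-\chi_{\mathsf B}$ is odd under the reflection. On $1\le i\le4\ell$, the sequence $\Delta h$ repeats $\frac23(-1,3,3,-1)$. Let $s_1,s_2,\dots$ repeat $(1,-1,-1,1)$. Then
$$h_i=-\tfrac13(i-\tfrac12)(4\ell-i+\tfrac12)+\tfrac23s_i-\tfrac34,\qquad1\le i\le4\ell.$$
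Indeed, this expression has the required second difference, and it extends with $h_0=-h_1$ and $h_{4\ell+1}=-h_{4\ell}$. It gives $|h_i|\le3\ell^2$ and $h_{2\ell}=h_{2\ell+1}$. Summing,
$$\operatorname{av}\big((e_{\mathsf A}-e_{\mathsf B})h\big)=\frac1{4\ell}\sum_{i=2\ell+1}^{4\ell-1}h_i=-\frac{4\ell^2+2}9. \tag{7}$$

On sequences of zero mean, the eigenvalues of $\Delta K_p^0\Delta$ are at least $\sin^4(\pi/(8\ell))\ge(4\ell)^{-4}$. Each phase thus contracts towards its equilibrium by a factor $e^{-4}$ or less, and a periodic solution exists.

The errors $\xi_{\mathsf A}=\chi(\tau)-\chi_{\mathsf A}$ and $\xi_{\mathsf B}=\chi(0)-\chi_{\mathsf B}$ satisfy $|\xi_{\mathsf A}|_\circ\le e^{-4}(|h|_\circ+|\xi_{\mathsf B}|_\circ)$, and the same with $\mathsf A$ and $\mathsf B$ exchanged. So both have norm at most $3\ell^2/50$. Since
$$\beta=-\operatorname{av}\big((e_{\mathsf A}-e_{\mathsf B})(h+\xi_{\mathsf A}-\xi_{\mathsf B})\big),$$
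the bounds on $\beta$ follow from (7). We also obtain $|\chi|_\circ\le C\ell^2$.

During phase $p$, put $\xi=\chi-\chi_p$ and $Y=\operatorname{av}(\Delta\xi\cdot K_p^0\Delta\xi)$. Then $\frac d{dt}|\xi|_\circ^2=-2Y$ and $\dot Y=-2|\dot\chi|_\circ^2$. Hence $Y\le C\ell^4/\tau\le C$ at the end of the phase.

It follows that $|\Delta\chi|_\circ\le C$ at every switch. So $Y\le C$ at the start of each phase, and therefore throughout it. This bounds $|\Delta\chi|_\circ$, $|M|_\circ$ and $\int_0^{2\tau}|\dot\chi|_\circ^2$ by $C$. Cauchy–Schwarz gives the bound on $\overline{|\dot\chi|_\circ}$, and also $|\nabla\chi|_\circ^2\le|\chi|_\circ|\Delta\chi|_\circ$.

Finally, $\operatorname{av}(M\Delta\chi)=-\frac12\frac d{dt}|\chi|_\circ^2$ has zero time average. Thus $a=\overline{\operatorname{av}(M(\mathbf 1+\Delta\chi))}\ge1/16$. ∎

### B. The buckling mode

We extend finite vectors by zero to $\mathbb Z$, and identify $\mathbb R^{n-2}$ with the vectors that vanish at $0$ and $n-1$. On these vectors, $\Lambda^Tw=(\Delta+\kappa)w$. For $v\in\mathbb R^n$, the vector $\nabla v$ consists of the $n-1$ differences within the team. Define
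$$\|v\|_*=\|v\|+n^2\|\Lambda v\|,\qquad \operatorname{TV}(v)=\sum_{i\in\mathbb Z}|v_{i+1}-v_i|.$$
Then $\|v\|_\infty\le\operatorname{TV}(v)/2$ and $\operatorname{TV}(vv')\le\operatorname{TV}(v)\operatorname{TV}(v')$. We also have
$$\operatorname{TV}(v)+n\operatorname{TV}(\nabla v)\le C\|v\|_*. \tag{8}$$
To see this, pick sites in the first and last thirds of the team where $|v_i|\le2\|v\|$. Some difference between these sites is at most $C\|v\|/n$ in size. The interior sum of $|\Delta v|$ is at most $C\|v\|_*/n$, which bounds all differences and then all entries.

For an $8\ell$-periodic $f$, the restriction to the team has norm at most $2|f|_\circ$. The partial sums of $f-\operatorname{av}(f)$ are bounded by $8\ell|f|_\circ$, so summation by parts gives
$$|\langle f,v\rangle-\operatorname{av}(f)\langle\mathbf 1,v\rangle|\le8\delta|f|_\circ\operatorname{TV}(v). \tag{9}$$

The next lemma is a discrete form of Euler buckling, for a beam of stiffness $a$ under a load $b$.

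**Lemma 4.** *There is an absolute constant $b_0>0$ such that, for $b=b_0n^{-2}$, the equations*
$$\gamma u+a\Lambda^Tw+bw=0,\qquad w=\Lambda u \tag{10}$$
*have a real solution with $n^{-4}\le\gamma\le Cn^{-4}$, $\|u\|\ge cn^2$ and $\|w\|_*+n^2\|\Lambda^Tw\|_*\le C$.*

*Proof.* The map $w\mapsto-\Lambda(a\Lambda^Tw+bw)$ is symmetric on $\mathbb R^{n-2}$. Its quadratic form is
$$b\left(\|\nabla w\|^2-\kappa\|w\|^2\right)-a\|\Lambda^Tw\|^2.$$
For $w_i=\sin^2(\pi i/(n-1))$, we have $n^2\|\nabla w\|^2\to\pi^2/2$, $\|w\|^2\to3/8$ and $\|\Lambda^Tw\|\le Cn^{-2}$. Since $n^2\kappa\le\pi^2$, the bracket is at least $n^{-2}$ for large $n$. A large $b_0$ thus makes the top eigenvalue $\gamma$ at least $n^{-4}$.

Now let $w$ be a unit eigenvector for $\gamma$, and define $u$ by the first equation in (10). Then $\Lambda u=w$. From
$$0<\gamma\le b\|\Lambda^Tw\|-a\|\Lambda^Tw\|^2$$
we get $\|\Lambda^Tw\|\le Cn^{-2}$ and $\gamma\le Cn^{-4}$. Hence $\|w\|_*\le C$.

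Equations (10) give $\|u\|_*\le Cn^2$, and then $\|\Lambda^Tw\|_*\le Cn^{-2}$. Lastly, $1=\langle u,\Lambda^Tw\rangle\le Cn^{-2}\|u\|$. ∎

We choose the mismatch so that the switching supplies exactly this load:
$$\epsilon=2\tau b/\beta\le C\delta^2,\qquad\text{so that}\qquad b+\epsilon\,\overline{\operatorname{av}(e_p\dot\chi)}=0. \tag{11}$$

## VI. Instability analysis

We now write $L=\Lambda^TK_{p(t)}\Lambda$. Let $Q=\lceil n^4/(2\tau)\rceil$ and $T=2\tau Q\in[n^4,2n^4]$. Then $Q\le C\delta^{-4}$, so $Q\epsilon^2\le C$.

Let $\Phi$ be the transition matrix of (2) over $[0,T]$. We will test it against solutions of the adjoint equation
$$\dot\psi=L\phi,\qquad\phi=D\psi,\qquad\|\psi(T)\|=1,$$
for which $\psi(0)=\Phi^T\psi(T)$. The *oscillation* of $\psi$ on an interval is the diameter of its image. We denote by $\|\cdot\|_{\rm HS}$ the root of the sum of the squared singular values.

**Lemma 5.** *We have $\|\psi(t)\|\le C$ on $[0,T]$, and $\int_0^T\|\phi\|_*\le CT$. The oscillations of $\psi$ over the $2Q$ phases sum to at most $C\sqrt Q$. Also, $\|\Phi\|_{\rm HS}\le C$.*

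*Proof.* Follow one phase backwards, so that $\psi_s=e^{-sLD}\psi_0$ for $0\le s\le\tau$. This map is self-adjoint for $\|\psi\|_D^2=\langle\psi,D\psi\rangle$, and its spectrum lies in $(0,1]$. Put
$$\mathcal E_s=\|\psi_0\|_D^2-\|\psi_s\|_D^2=2\int_0^s\langle\phi,L\phi\rangle.$$
Since $(1-x)^2\le1-x^2$ on $[0,1]$, we have $\|\psi_s-\psi_0\|^2\le\mathcal E_s$. Consequently,
$$\begin{aligned}\|\psi_s\|^2-\|\psi_0\|^2&=-\mathcal E_s-\epsilon\langle E_p(\psi_s-\psi_0),\psi_s+\psi_0\rangle\\&\le-\mathcal E_s+3\epsilon\sqrt{\mathcal E_s}\,\|\psi_0\|\le-\tfrac12\mathcal E_s+5\epsilon^2\|\psi_0\|^2.\end{aligned} \tag{12}$$
Because $Q\epsilon^2\le C$, iterating (12) bounds both $\|\psi\|$ and the sum of $\mathcal E_\tau$ over all phases by $C$. In particular, $\int_0^T\|\Lambda\phi\|^2\le C$. Cauchy–Schwarz gives the claims on $\|\phi\|_*$ and on the oscillations.

The eigenvalues of $LD$ are those of $L^{1/2}DL^{1/2}\succeq L$. By Lemma 1, the $j$th smallest eigenvalue of $\tau LD$ is at least $x_j$, where $x_1=x_2=0$ and $x_j=c\tau(j/n)^4$ for $j\ge3$.

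On the span of eigenvectors $j,\dots,n$, we thus have $\|\psi_\tau\|_D\le e^{-x_j}\|\psi_0\|_D$. By (12) and the min-max principle, the $j$th largest singular value of either phase map satisfies
$$\sigma_j^2\le\min\left\{1+5\epsilon^2-\tfrac12(1-e^{-2x_j}),\ 2e^{-2x_j}\right\}\le e^{5\epsilon^2-x_j/3}.$$
The last step uses the first entry when $x_j\le1$ and the second otherwise.

Horn's inequalities [15, Section 3.3] give $\|X_1\cdots X_m\|_{\rm HS}^2\le\sum_j\prod_\nu\sigma_j(X_\nu)^2$ for square matrices. Therefore
$$\|\Phi\|_{\rm HS}^2\le e^{10Q\epsilon^2}\Big(2+\sum_{j\ge3}e^{-cj^4}\Big)\le C.\qquad∎$$

**Lemma 6.** *The vector $v=u+\chi(0)w$ is nonzero, and $\|\Phi v-e^{\gamma T}v\|\le C\delta\|v\|$.*

*Proof.* Let $\tilde y=e^{\gamma t}(u+\chi w)$. Since $\psi=\phi-\epsilon E_p\psi$,
$$\begin{aligned}e^{-\gamma t}\tfrac d{dt}\langle\psi,\tilde y\rangle={}&\langle\psi,\gamma u+\gamma\chi w-\epsilon E_p\dot\chi w\rangle\\&+\langle\phi,\dot\chi w\rangle+\langle\Lambda\phi,K_p\Lambda(u+\chi w)\rangle.\end{aligned} \tag{13}$$
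Call a term *negligible* if the integral of its absolute value over $[0,T]$ is $O(\delta n^2)$. By Lemma 5, this includes any term that is $O(\delta n^{-2}\|\phi\|_*)$. The factor $e^{\gamma t}$ is bounded by $C$.

*Step 1: the last term of (13).* By (8) and Lemma 4,
$$\|w\|_\infty+n\|\nabla w\|_\infty+n^2\|\Lambda^Tw\|_\infty\le C.$$
At interior sites, the product rule gives
$$\Lambda(u+\chi w)_i=(1+\Delta\chi)_iw_i+\chi_i(\Lambda w)_i+(\nabla\chi\nabla w)_i+(\nabla\chi\nabla w)_{i-1}.$$
The last three terms have norm $O(\delta)$ by Lemma 3. Within a block, $w$ varies by $O(1/n)$. On the tail, $|w_i|\le C\delta$ because $w_{n-1}=0$. With $K_p=K_p^0+O(n^{-2})$, we obtain
$$\|K_p\Lambda(u+\chi w)-Mw\|\le C\delta.$$

*Step 2: averaging in space.* Using (6) and summing by parts, the second line of (13) equals $-\langle M,Z\rangle$ up to a negligible term. Here $Z=\Delta(\phi w)-w\Lambda\phi$. At every site, the end sites included,
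$$Z_i=\phi_i(\Lambda^Tw-2\kappa w)_i+(\nabla\phi\nabla w)_i+(\nabla\phi\nabla w)_{i-1}.$$
So $\operatorname{TV}(Z)\le Cn^{-2}\|\phi\|_*$ by (8) and Lemma 4. Also, $\langle\mathbf 1,Z\rangle=-\langle\phi,\Lambda^Tw\rangle$. By (9), the second line of (13) equals $\operatorname{av}(M)\langle\phi,\Lambda^Tw\rangle$ up to a negligible term.

We make three more changes, each of them negligible.

- We replace $\phi$ by $\psi$ in this last expression, at a cost $O(\epsilon n^{-2})$.
- We drop $\gamma\chi w$, whose norm is $O(\delta^2n^{-2})$.
- We replace $E_p$ by $e_p$. This affects only the tail and costs $O(\epsilon\delta|\dot\chi|_\circ)$, whose time average is $O(\delta n^{-2})$.

By (10), what remains of (13) is $\langle\psi,F\rangle$, where
$$F=(\operatorname{av}(M)-a)\Lambda^Tw-(b+\epsilon e_p\dot\chi)w.$$

*Step 3: averaging in time.* The function $F$ has period $2\tau$, and $\overline{\|F\|}\le Cn^{-2}$. Its average is $\overline F=-Gw$, with $G=b+\epsilon\overline{e_p\dot\chi}$.

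We have $|G|_\circ\le Cn^{-2}$, and $\operatorname{av}(G)=0$ by (11). Applying (9) to $\langle G,\phi w\rangle$ shows that $\langle\phi,\overline F\rangle$ is negligible. Hence so is $\langle\psi,\overline F\rangle$.

The integral of $F-\overline F$ over a period is zero. The integral of $\langle e^{\gamma t}\psi,F-\overline F\rangle$ over a period is therefore at most $C\tau n^{-2}$ times the oscillation of $e^{\gamma t}\psi$, in absolute value. By Lemma 5, the total over all periods is at most $C\tau n^{-2}\sqrt Q\le C\delta^2n^2$.

*Conclusion.* Since $\tilde y(0)=v$ and $\tilde y(T)=e^{\gamma T}v$, integrating $\frac d{dt}\langle\psi,\tilde y\rangle$ gives
$$|\langle\psi(T),e^{\gamma T}v-\Phi v\rangle|\le C\delta n^2$$
for every unit vector $\psi(T)$. Finally, $\|v\|\ge cn^2-C\ell^2\ge cn^2/2$ for small $\delta$. ∎

The matrix $\Phi$ need not be normal, so an approximate eigenvector does not by itself locate an eigenvalue. We use a known resolvent bound of Carleman type (see [16]) and include its proof.

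**Lemma 7.** *If all eigenvalues of a square matrix $\Phi$ are at distance at least 1 from $\rho$, then $\|(\Phi-\rho I)v\|\ge e^{-(1+\|\Phi\|_{\rm HS}^2)/2}\|v\|$ for all $v$.*

*Proof.* In a Schur basis, $\Phi-\rho I=J(I+R)$. Here $J$ is diagonal with entries of modulus at least 1, and $R$ is strictly triangular with $\|R\|_{\rm HS}\le\|\Phi\|_{\rm HS}$. The singular values $\sigma_j$ of $I+R$ have product 1, so
$$\sum_j(\sigma_j^2-1-\ln\sigma_j^2)=\|R\|_{\rm HS}^2.$$
Every summand is nonnegative. Hence $-\ln\sigma_j^2\le1+\|R\|_{\rm HS}^2$ for each $j$. ∎

We can now state the main result.

**Theorem 2.** *There are absolute constants $\delta_0,C_1>0$ with the following property. Take an arc template and an integer $1\le\ell\le\delta_0n$. For some mismatch $\epsilon\le C_1(\ell/n)^2\le1$, alternate between $\mathsf A$ and $\mathsf B$ with dwell time $4^5\ell^4$ and the constant scales of Section V. Then, for every $k\in(0,\infty]$, system (1) has solutions that start arbitrarily close to the template and have unbounded shape error.*

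*Proof.* Take $\rho=e^{\gamma T}\ge e$. By Lemma 5, the factor in Lemma 7 is at least a positive absolute constant. For small $\delta_0$, Lemma 6 violates the conclusion of Lemma 7. So $\Phi$ has an eigenvalue within distance 1 of $\rho$, and its modulus exceeds $e-1>1$.

The eigenvector is not in $\ker\Lambda$, because $\Phi$ is the identity there. Its real or imaginary part thus starts a real solution of (2) whose distance from $\ker\Lambda$ is unbounded. Scale this solution by an arbitrarily small factor and apply Property 1. ∎

**Corollary 3.** *For arc templates and $Cn^{-2}\le\epsilon\le1$, we have $\tau^*\ge c\epsilon^2n^4$ for every $k\in(0,\infty]$. If also $k\ge k_0$ and $\epsilon\ge(n\sqrt k)^{-1}$, then*
$$c\,\epsilon^2n^4\le\tau^*\le C\,\epsilon^2n^4.$$

*Proof.* Let $c_1=\min\{\delta_0,C_1^{-1/2}\}$ and $\ell=\lfloor c_1n\sqrt\epsilon\rfloor$. If $\epsilon\ge(c_1n)^{-2}$, then $\ell\ge\max\{1,c_1n\sqrt\epsilon/2\}$. The example of Theorem 2 has mismatch at most $\epsilon$ and dwell time at least $c\epsilon^2n^4$. The upper bound is Corollary 1. ∎

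**Remark 1.** Both topologies lie in $\mathcal P$ and use the same cameras. The switching is periodic, so its average dwell time is also $\tau$. For this team of cameras, the average dwell time in [1, Proposition 1] must therefore exceed $4^5\ell^4$.

### A. Instability with other templates and headings

The solutions above have special headings. The next result removes this restriction when the turning gain is large.

**Proposition 1.** *Fix an example from Theorem 2. For every template sufficiently close to $\zeta$, and every sufficiently large $k$ (depending on the example and the template), there is a nonempty open set of initial positions from which $N$ grows exponentially along every solution, whatever the initial headings. The template lies in the closure of this set.*

*Proof.* Let $x$ be the projection of $z$ onto $\mathcal F^\perp$, and let $\Psi$ be its period map when $k=\infty$. The projectors depend continuously on the template. So $\Psi$ has spectral radius greater than 1 for templates near $\zeta$.

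For finite $k$, we have $\|\dot x\|+\|\dot g\|\le C\|x\|$. Applying (3) on each phase gives $\int_0^{2\tau}\eta\le C_\tau\|x(0)\|/k$, where $C_\tau$ denotes constants depending only on $\tau$. Hence
$$x(2\tau)=\Psi x(0)+r,\qquad\|r\|\le C_\tau\|x(0)\|/k.$$

Split $x=x_++x_-$ according to the eigenvalues of $\Psi$ of modulus greater than 1 and at most 1. Choose $s>0$ and norms on the two subspaces such that $|\Psi x_+|\ge(1+4s)|x_+|$ and $|\Psi x_-|\le(1+s)|x_-|$.

For large $k$, we have $|r_\pm|\le s\max\{|x_+|,|x_-|\}$. The open cone $|x_+|>|x_-|$ is then preserved from one period to the next. On it, $|x_+|$ grows by a factor of at least $1+3s$ per period. ∎

## VII. Discussion and conclusion

For arc templates and chain topologies, the results have three practical consequences.

- No fixed positive calibration tolerance makes unrestricted switching safe for all team sizes. With $\ell=1$, each camera only ever controls robots from one fixed set of at most six, and a mismatch $O(n^{-2})$ still causes instability.
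- In the range of Corollary 3, the necessary dwell time is quadratic in the calibration error and quartic in the team size. Raising the turning gain does not remove this requirement.
- The scale adjustment replaces the Hermitian matrix $\sum_jr_jP_j$ by the product $DL_p$. Omitting it needs less communication. Under the assumptions of Corollary 2, for fixed $\epsilon>0$ and $k$, it also lowers the required dwell time from order $n^4$ to $O(n^2)$.

*Limitations and open questions:* The constants are not optimized, and our proof of Theorem 2 needs very large teams. We have not run simulations to locate the onset of instability. The lower bound is a worst case over switching signals, which a coordination protocol may avoid. For general $\ell$, a camera's group shifts by up to $2\ell$ robots at a switch, so it needs a correspondingly wide view. The model ignores collisions and field-of-view limits, although the instability starts arbitrarily close to the desired shape. Finally, we do not know whether the term $n^2/k$ in Corollary 1 is necessary. For finite $k$, this leaves the order of $\tau^*$ open when $\epsilon$ is much smaller than $(n\sqrt k)^{-1}$.
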